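# How Often Does Szasz-Mirakyan Smoothing Outperform the Empirical Distribution Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimally tuned Szasz estimator of a lifetime distribution improves the mean integrated squared error of the empirical distribution function by an amount of order $n^{-4/3}$. We ask whether this gain is present on the observed sample. We show that the optimally tuned estimator wins with probability tending to $1/2$, and that the best parameter for the sample is of order $n^{1/2}$ or $n$, never of the mean-optimal order $n^{2/3}$. On half of the samples, no parameter yields a gain of larger order than $n^{-3/2}$. The same barrier applies to every positive linear estimator, while a monotone extrapolation of two Szasz estimators gains $n^{-4/3}$ with probability tending to one. We also obtain gains with probability tending to one when the density has no smoothness.

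*Keywords.* Distribution function estimation, Szasz-Mirakyan operator, Integrated squared error, Pitman closeness, Deficiency

## 1 Introduction

This paper compares smooth estimators of a lifetime distribution with the empirical distribution function (EDF) sample by sample. The usual argument for smoothing is that it lowers the error on average. A statistician has only one sample, and would like to know how likely it is that smoothing has helped there, and by how much.

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$ and density $f$ on $[0,\infty)$, and let $F_n$ be the EDF of the first $n$ observations. For $m\in\mathbb N$, the Szasz-Mirakyan operator is
$$S_mu(x)=\sum_{k=0}^\infty u(k/m)V_{k,m}(x),\qquad V_{k,m}(x)=e^{-mx}\frac{(mx)^k}{k!}.$$
Hanebeck and Klar (2021) study the Szasz estimator $\hat F^S_{m,n}=S_mF_n$. Their criterion is the expectation (MISE) of the integrated squared error
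$$\operatorname{ISE}[\hat F]=\int_0^\infty(\hat F-F)^2w\,dx,\qquad w(x)=e^{-ax}f(x),$$
with $a>0$ in the theory and $a=0$ in the simulations. They prove that
$$\operatorname{MISE}[F_n]-\operatorname{MISE}[\hat F^S_{m,n}]=\frac{C_2+o(1)}{n\sqrt m}-\frac{C_3+o(1)}{m^2},\tag{1}$$
where
$$C_2=\int_0^\infty\sqrt{x/\pi}\,fw\,dx,\qquad C_3=\frac14\int_0^\infty(xf')^2w\,dx.$$
The optimal parameter $m_{opt}$ is therefore of order $n^{2/3}$. Its mean gain is of order $n^{-4/3}$, which corresponds to an order of $n^{2/3}$ additional observations.

Results of this type go back to Read (1972) for an interpolated EDF, to Reiss (1981) and Falk (1983) for kernel estimators, and to Leblanc (2012) for the Bernstein estimator. Ouimet (2021) derived the variance term behind $C_2$, and Lafaye de Micheaux and Ouimet (2021) treat asymmetric kernels. Lyu, Ouimet and Feng (2026) extend the theory of the Szasz estimator to several dimensions. All of these comparisons concern expected errors.

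Comparing realized errors is the closeness criterion of Pitman (1937). The nearest earlier work is Shirahata and Chu (1992). They studied the ISE of the kernel estimator and pointed out that superiority in MISE need not carry over to ISE. The qualitative content of our Corollary 1 should be credited to them. To our knowledge, the following results have no counterpart for any smooth distribution function estimator.

- An expansion of the gain that holds for all large $m$ simultaneously. It identifies the best $m$ for the sample and gives a sharp bound for every data-driven choice (Theorems 1 and 2).
- A barrier at $n^{-3/2}$ for all positive linear estimators, and a proper estimator that passes it (Theorems 4 and 5).
- Gains of order $n^{-2}$, with probability tending to one, without any smoothness of $f$ (Theorems 3 and 6).

Section 2 introduces the gain, and Section 3 derives its asymptotic properties for the Szasz estimator. Other estimators are considered in Section 4, and Section 5 contains conclusions. The longer proofs are in the Appendix.

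We write $\|\cdot\|$ for the supremum norm and $\Phi$ for the standard normal distribution function. Constants $C$ may change from line to line and do not depend on $m$, $n$ or the arguments of the functions being bounded.

## 2 The Gain on a Single Sample

Fix $a\ge0$. The *gain* of an estimator is
$$\Delta[\hat F]=\operatorname{ISE}[F_n]-\operatorname{ISE}[\hat F],\qquad\text{and we put}\quad\Delta_{m,n}=\Delta[\hat F^S_{m,n}].$$
Its size matters as well as its sign. For $a=0$, raising $F_n$ by $n^{-2}$ to the left of the smallest observation gives a positive gain with probability tending to one, but only of order $n^{-4}$.

**Assumption 1.** The density $f$ is continuously differentiable on $[0,\infty)$, and for some $L>0$,
$$|f|+|f'|\le L,\qquad |w(x)|+|w'(x)|\le Le^{-x/L}.$$

For $a>0$, this is exactly the assumption of Hanebeck and Klar (2021). For $a=0$, it adds exponential decay.

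An estimator is *linear* if $\hat F(x)=n^{-1}\sum_iK(x,X_i)$ for a bounded, measurable, nonrandom $K$, which may depend on $n$. Put $e_n=F_n-F$, $\hat e=\hat F-\mathbb E\hat F$ and $b=\mathbb E\hat F-F$. Then
$$\Delta[\hat F]=Q+\Lambda-\beta,\qquad Q=\int(e_n^2-\hat e^{\,2})w,\quad\Lambda=-2\int b\,\hat e\,w,\quad\beta=\int b^2w.\tag{2}$$
The term $\Lambda$ has mean zero and does not appear in (1). To describe it, let
$$\psi(y)=\int_0^yxf'(x)w(x)\,dx,\qquad\tau^2=\operatorname{Var}\psi(X_1),\qquad Z_n=\frac1{\tau\sqrt n}\sum_{i=1}^n\big(\psi(X_i)-\mathbb E\psi(X_1)\big).$$
Under Assumption 1, $\psi$ is bounded and $ff'$ does not vanish identically. Hence $C_2$, $C_3$ and $\tau$ are positive, and $Z_n$ is asymptotically standard normal.

## 3 Asymptotic Properties of the Gain

### 3.1 A Uniform Expansion

The first theorem is the counterpart of (1) for a single sample.

**Theorem 1.** *Under Assumption 1,*
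$$\Delta_{m,n}=\frac{C_2+\varepsilon_1}{n\sqrt m}+\frac{\tau Z_n+\varepsilon_2}{m\sqrt n}-\frac{C_3+\varepsilon_3}{m^2},\tag{3}$$
*where the errors $\varepsilon_i=\varepsilon_i(m,n)$ satisfy $\sup_{m\ge m_n}|\varepsilon_i|\to0$ in probability for every sequence $m_n\to\infty$. If $m_n$ grows slowly enough, then $\mathbb P(\Delta_{m,n}<0\text{ for all }m<m_n)\to1$.*

The proof is given in the Appendix.

### 3.2 Probability of Outperforming the Empirical Distribution Function

**Corollary 1.** *Under Assumption 1,*
$$\sup_{m\in\mathbb N}\left|\mathbb P(\Delta_{m,n}>0)-\Phi\left(\frac{C_2}{\tau}\sqrt{\frac mn}-\frac{C_3}{\tau}\frac{\sqrt n}{m}\right)\right|\to0.$$

*Proof.* It suffices to consider subsequences along which $m=m(n)$ is bounded or tends to infinity. In the first case, both terms tend to zero. In the second, we may assume that $\sqrt{m/n}$ and $\sqrt n/m$ converge in $[0,\infty]$. At least one of the two limits is zero, and the claim follows on multiplying (3) by $m\sqrt n$. ∎

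The probability of winning thus tends to one if and only if $m/n\to\infty$. It tends to $1/2$ in the whole range $\sqrt n\ll m\ll n$. At $m_{opt}$, the gain fluctuates on the scale $n^{-7/6}$, which hides its mean.

In this range, $\Delta_{m,n}$ has the sign of the random walk $\sqrt nZ_n$ with probability tending to one. By the theorem of Erdős and Kac (1947), the proportion of sample sizes $n\le N$ at which the Szasz estimator wins converges to the arcsine law.

For the standard exponential distribution and $a=0$, we find $C_2=2^{-5/2}$, $C_3=1/54$ and $\tau^2=73/10125$. The choice $m=n$ then wins with limiting probability $\Phi(2.08\ldots)\approx0.98$.

### 3.3 Optimal $m$ with Respect to Integrated Squared Error

In density estimation, the bandwidths minimizing ISE and MISE are asymptotically equivalent (Hall and Marron, 1987). The next theorem shows that here they are not even of the same order.

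**Theorem 2.** *Under Assumption 1, a minimizer $m^*$ of $\operatorname{ISE}[\hat F^S_{m,n}]$ over $\mathbb N$ exists with probability tending to one. Every minimizer satisfies the following.*

*(a) On the event $\{Z_n>0\}$,*
$$\frac{m^*}{\sqrt n}=\frac{2C_3}{\tau Z_n}+o_P(1),\qquad n\Delta_{m^*,n}=\frac{\tau^2Z_n^2}{4C_3}+o_P(1).$$
*(b) On the event $\{Z_n<0\}$,*
$$\frac{m^*}{n}=\frac{4\tau^2Z_n^2}{C_2^2}+o_P(1),\qquad n^{3/2}\Delta_{m^*,n}=\frac{C_2^2}{4\tau|Z_n|}+o_P(1).$$

*Proof.* Take $m_n$ as in the last part of Theorem 1. Outside an event of arbitrarily small probability, $|Z_n|$ is bounded away from $0$ and $\infty$, the gain is negative for $m<m_n$, and the errors in (3) are uniformly $o(1)$ for $m\ge m_n$.

If $Z_n>0$, put $s=\sqrt n/m$. Then
$$n\Delta_{m,n}=o(1)+(\tau Z_n+o(1))s-(C_3+o(1))s^2.$$
If $Z_n<0$, put $s=\sqrt{n/m}$. Then
$$n^{3/2}\Delta_{m,n}=(C_2+o(1))s-(\tau|Z_n|+o(1))s^2-(C_3+o(1))n^{-1/2}s^4,$$
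where the last term only lowers the value and tends to zero for bounded $s$.

In both cases, the mesh of the admissible values of $s$ tends to zero on compact sets. The supremum is positive, and it is attained since $\Delta_{m,n}\to0$ as $m\to\infty$. Maximizing the two limiting parabolas gives the result. ∎

Because $m^*$ is chosen with knowledge of $F$, it bounds what any data-driven choice can achieve. For a prescribed margin, the bound is attained by a nonrandom $m$.

**Corollary 2.** *Under Assumption 1, for $t>0$ and every data-driven choice $\hat m$,*
$$\limsup_{n\to\infty}\mathbb P\big(\Delta_{\hat m,n}>tn^{-3/2}\big)\le\Phi\left(\frac{C_2^2}{4\tau t}\right).$$
*The probability converges to this bound if $\hat m/n\to C_2^2/(4t^2)$ in probability.*

*Proof.* By Theorem 2, the event $\{\Delta_{m^*,n}>tn^{-3/2}\}$ differs from $\{Z_n>-C_2^2/(4\tau t)\}$ by an event of vanishing probability. For the stated $\hat m$, (3) gives $n^{3/2}\Delta_{\hat m,n}=2t+4t^2\tau Z_n/C_2^2+o_P(1)$, which leads to the same event. ∎

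Letting $t\to\infty$, we see that no rule for choosing $m$ gains more than the order $n^{-3/2}$ with limiting probability above $1/2$. In terms of additional observations, the dependable advantage is $n^{1/2}$ rather than $n^{2/3}$.

### 3.4 Densities without Smoothness

For larger $m$, Assumption 1 can be replaced by a single integrability condition. The density may be unbounded and nowhere continuous.

**Theorem 3.** *(a) Suppose that $\int_0^\infty xf^3\,dx<\infty$ and $\liminf m/n^2>0$. Then $0<C_2<\infty$ and $n\sqrt m\,\Delta_{m,n}\to C_2$ in probability.*

*(b) Let $F(x)=1-\exp(-x^\alpha)$ and $m=n^2$. Then $\mathbb P(\Delta_{m,n}>0)$ tends to $1$ for $\alpha>1/3$ and to $0$ for $0<\alpha<1/3$.*

The proof is given in the Appendix. The Weibull distribution satisfies the condition in (a) exactly when $\alpha>1/3$, so this condition identifies the correct threshold in that family.

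## 4 Theoretical Comparison

### 4.1 Positive Linear Estimators

Call a linear estimator *positive* if $0\le K\le1$. This class contains the Szasz and Bernstein estimators and all estimators built from nonnegative kernels of total mass one, whether symmetric or not. It allows nonrandom local bandwidths and transformations of the data. None of these devices removes the barrier found in Corollary 2.

**Theorem 4.** *Let $F^{(1)}$ be any absolutely continuous distribution function on $[0,\infty)$, and let $F^{(2)}=(F^{(1)}+(F^{(1)})^2)/2$. For every sequence $\hat F_n$ of positive linear estimators and every sequence $t_n\to\infty$,*
$$\limsup_{n\to\infty}\ \min_{j=1,2}\ \mathbb P_{F^{(j)}}\big(\Delta[\hat F_n]>t_nn^{-3/2}\big)\le\frac12.$$

The proof, given in the Appendix, adapts the test-function argument for positive operators of Korovkin (1960). Two distributions are needed because $K(x,y)=F^{(1)}(x)$ is allowed.

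If $F^{(1)}$ satisfies Assumption 1, so does $F^{(2)}$, and the order $n^{-3/2}$ is then sharp. Indeed, for fixed $t$ and $m\sim cn$, (3) gives $\mathbb P(\Delta_{m,n}>tn^{-3/2})\to\Phi((C_2\sqrt c-tc)/\tau)$. For small $c$, this exceeds $1/2$ under both distributions.

### 4.2 An Extrapolated Szasz Estimator

To pass the barrier, we use
$$R_m=2S_{2m}-S_m,\qquad\hat F^R_{m,n}(x)=\min\Big\{1,\max_{0\le y\le x}R_mF_n(y)\Big\}.$$
This is a continuous distribution function on $[0,\infty)$. The extrapolation is that of Butzer (1953), which Leblanc (2010) applied to density estimation. For the correction by a running maximum, see Berg and Politis (2009).

Extrapolation is usually justified by additional derivatives. None are needed here, because $\Lambda$ depends on the bias only through its integral.

**Theorem 5.** *Let Assumption 1 hold, let $m\sim cn^{2/3}$ with $c>0$, and put $\kappa=1+2\sqrt2-2\sqrt3\approx0.364$. Then*
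$$\mathbb P\big(\Delta[\hat F^R_{m,n}]>tn^{-4/3}\big)\to1\qquad\text{for every }t<\kappa C_2/\sqrt c.$$

The proof is given in the Appendix. For small $c$, this estimator gains more on almost all samples than the optimally tuned Szasz estimator gains on average.

### 4.3 Arbitrary Densities

The integrability condition in Theorem 3 can also be removed by changing the estimator. Let $X_{(i)}$ denote the order statistics. For $1\le j\le(n-1)/2$, define
$$\tilde F_n(x)=\frac1n\left(2j-\frac12+\frac{x-X_{(2j)}}{X_{(2j+1)}-X_{(2j-1)}}\right),\qquad X_{(2j-1)}\le x<X_{(2j+1)},$$
and put $\tilde F_n=F_n$ elsewhere. On the $j$th block, $n\tilde F_n$ increases and stays within $[2j-\frac32,2j+\frac12]$, so $\tilde F_n$ is a distribution function. It is related to the interpolated EDF whose risk was studied by Read (1972).

**Theorem 6.** *Let $a=0$. For every absolutely continuous $F$, $n^2\Delta[\tilde F_n]\to1/12$ in probability.*

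The proof is given in the Appendix.

## 5 Conclusions

The advantage of the optimally tuned Szasz estimator in MISE is a small average of much larger gains and losses. To win on almost all samples, one has to take $m\gg n$ and accept a gain of smaller order than $n^{-3/2}$. This limitation comes from positivity and linearity together. A monotone extrapolation avoids it under the same assumption on $F$.

All statements are asymptotic, and we have not studied their accuracy by simulation. At $m_{opt}$, the argument of $\Phi$ in Corollary 1 is of order $n^{-1/6}$, which suggests that the limit $1/2$ is approached slowly.

## Appendix

### Properties of $S_m$

For $y>0$, let $I_y$ be the indicator of $[y,\infty)$. Let $Y$ be Poisson with mean $mx$, and let $T_{y,m}$ be gamma distributed with shape $\lceil my\rceil$ and rate $m$. Then
$$S_mI_y(x)=\mathbb P(Y\ge my)=\mathbb P(T_{y,m}\le x).$$
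In the next two lemmas, $w\ge0$ is any continuously differentiable function with $|w(x)|+|w'(x)|\le Le^{-x/L}$. It need not be related to $F$.

**Lemma 1.** *For $m_1,m_2\in\{m,2m\}$, let $k(y,z)=\int(I_yI_z-S_{m_1}I_y\,S_{m_2}I_z)\,w$. Uniformly in $y,z>0$,*

*(a) $|k(y,z)|\le C/m+C\min\{m^{-1/2},\,m^{-1}(y-z)^{-2}\}$;*

*(b) $k(y,y)=w(y)\sqrt{y(m_1^{-1}+m_2^{-1})/(2\pi)}+O(1/m)$.*

*Proof.* Let $W(x)=\int_0^xw$ and $T=T_{y,m_1}$. We have $|\mathbb ET-y|\le1/m$ and $\mathbb E(T-y)^4\le C(1+y)^2/m^2$. Taylor's theorem gives
$$\mathbb E\,|W(T)-W(y)-w(y)(T-y)|\le C/m.\tag{4}$$
For $y\le1$, this uses only $|w'|\le L$. For $y>1$, use the decay of $w'$ on the event $\{T\ge y/2\}$, and use $(T-y)^2\le4(T-y)^4/y^2$ on its complement. In particular,
$$|\mathbb EW(T)-W(y)|\le C/m,\qquad\mathbb E|W(T)-W(y)|\le Cm^{-1/2}.$$

By symmetry, assume $y\le z$. With $T'=T_{z,m_2}$ independent of $T$,
$$k(y,z)=\big[\mathbb EW(T')-W(z)\big]+\int S_{m_2}I_z\,(1-S_{m_1}I_y)\,w.$$
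The bracket is $O(1/m)$. The integral equals $\mathbb E(W(T)-W(T'))_+$, which is at most $Cm^{-1/2}$. Every $x$ satisfies $z-x\ge(z-y)/2$ or $x-y\ge(z-y)/2$. By Chebyshev's inequality, the integrand is therefore at most $4xw(x)/(m(z-y)^2)$. This proves (a).

For $y=z$, (4) shows that the integral is $w(y)\mathbb E(T-T')_++O(1/m)$. By the mean central limit theorem (Esseen, 1958), the $L^1$-Wasserstein distance between a sum of $r$ independent standard exponential variables and $\mathcal N(r,r)$ is bounded in $r$. Thus $T$ is within distance $O(1/m)$ of $\mathcal N(y,y/m_1)$, and similarly for $T'$. This proves (b). ∎

**Lemma 2.** *Let $F$ be continuous, let $Q$ be as in (2), and put $c_w=\int\sqrt{x/\pi}\,w\,dF$.*

*(a) As $m,n\to\infty$, $n\sqrt m\,Q$ converges in probability to $c_w$ for the estimator $S_mF_n$, and to $\kappa c_w$ for $R_mF_n$.*

*(b) If $F$ has a bounded density and $m_n\to\infty$, then $\sup_{m\ge m_n}|n\sqrt m\,Q-c_w|\to0$ in probability for $S_mF_n$.*

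*Proof.* For $A=S_m$ or $A=R_m$, let $k(y,z)=\int(I_yI_z-AI_y\,AI_z)w$. In the second case, $k$ is a combination of four kernels from Lemma 1 with coefficients $4,-2,-2,1$. Put $\bar k(y)=\mathbb Ek(y,X_1)$ and
$$g(y,z)=\sqrt m\,\big[k(y,z)-\bar k(y)-\bar k(z)+\mathbb E\bar k(X_1)\big].$$
By bilinearity,
$$n\sqrt m\,Q=\frac1n\sum_ig(X_i,X_i)+U_m,\qquad U_m=\frac1n\sum_{i\ne j}g(X_i,X_j).\tag{5}$$

(a) By Lemma 1, $g$ is uniformly bounded and tends to zero off the diagonal. On the diagonal it tends to $\sqrt{y/\pi}\,w(y)$, multiplied by $4\sqrt{1/2}-4\sqrt{3/4}+1=\kappa$ in the case of $R_m$. Since $g$ is centered in each variable, $\mathbb EU_m^2\le2\mathbb Eg(X_1,X_2)^2\to0$. Dominated convergence and the law of large numbers give the claim.

(b) Lemma 1(a) now gives $\sup_y\mathbb E|k(y,X_1)|\le Cm^{-3/4}$. Hence the convergence on the diagonal is uniform in $y$, and $\mathbb Eg(X_1,X_2)^2\le Cm^{-1/4}$. It remains to bound $\sup_{m\ge m_n}|U_m|$.

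We use Rosenthal's inequality for degenerate $U$-statistics (Giné, Latała and Zinn, 2000). For $p\ge2$ and $g=g(X_1,X_2)$, it states that
$$\mathbb E|nU_m|^p\le C_p\Big\{n^p(\mathbb Eg^2)^{p/2}+n^{1+p/2}\,\mathbb E\big(\mathbb E[g^2\mid X_1]\big)^{p/2}+n^2\,\mathbb E|g|^p\Big\}.$$
With $p=48$, we get $\mathbb E|U_m|^{48}\le C(m^{-6}+n^{-23})$. The sum of these bounds over $m_n\le m\le n^{20}$ tends to zero.

With probability $1-O(1/n)$, all observations are at least $n^{-3}$ apart. On this event, for all $m>n^{20}$ and $i\ne j$,
$$|g(X_i,X_j)|\le C(n^6m^{-1/2}+m^{-1/4})\le Cn^{-4},$$
so that $|U_m|\le Cn^{-3}$. ∎

### Proofs

**Proof of Theorem 1.** We use (2). Lemma 2(b) gives the first term of (3).

By Taylor's theorem, $b_m=S_mF-F$ satisfies $|mb_m(x)|\le Lx/2$ and $mb_m(x)\to xf'(x)/2$; see also Lemma 1 of Hanebeck and Klar (2021). Dominated convergence gives $m^2\beta\to C_3$ and $\int|2mb_m-xf'|w\to0$.

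For $\delta>0$, Chebyshev's inequality gives
$$|S_me_n(x)-e_n(x)|\le\sup_{|y-z|\le\delta}|e_n(y)-e_n(z)|+\frac{2x\|e_n\|}{m\delta^2}.$$
Take $\delta=m_n^{-1/4}$. The supremum is $o_P(n^{-1/2})$ by asymptotic equicontinuity of the empirical process, and $\|S_me_n\|\le\|e_n\|=O_P(n^{-1/2})$. Uniformly in $m\ge m_n$, we obtain
$$m\sqrt n\,\Lambda=-\sqrt n\int xf'e_nw+o_P(1)=\tau Z_n+o_P(1).$$
This proves (3).

For fixed $m$, we have $\Delta_{m,n}\to-\int b_m^2w$ in probability. The last claim follows by a diagonal argument once this integral is shown to be positive.

Suppose that it vanishes. Then $S_mF=F$ on the nonempty open set $O=\{x>0:f(x)>0\}$, and $(S_mF)'=f$ on its closure. Since $(S_mF)'>0$ on $(0,\infty)$, the set $O$ is also closed in $(0,\infty)$. Hence $S_mF=F$ everywhere.

It follows that $F(Y_j/m)$ is a bounded martingale whenever $(Y_j)$ is a Galton-Watson process with Poisson(1) offspring. Such a process dies out almost surely from any initial size $k$. Thus $F(k/m)=F(0)=0$ for all $k$, which is impossible. ∎

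**Proof of Theorem 3.** Let $h=m^{-1/2}$, and let $\|\cdot\|_2$ be the norm of $L^2(F)$. Define
$$D(x,y)=S_mI_y(x)-I_y(x),\qquad G(x,y)=e^{-m(\sqrt x-\sqrt y)^2/4},\qquad\mathcal Gu(y)=\int G(x,y)|u(x)|\,dx,$$
and put $p=\mathcal Gf$ and $\theta(x)=\min\{1,(mx)^{-3/10}\}$. We first derive bounds that hold for every density.

*Bounds on $D$.* Chernoff's bound and the inequality $y\log(y/x)-y+x\ge(\sqrt x-\sqrt y)^2$ give $|D|\le G^4$. In particular, $|b|\le p$.

Next, put $r=2\sqrt m(\sqrt x-\sqrt y)$. Then $(mx-my)/\sqrt{mx}=r(1-r/(4\sqrt{mx}))$, and the last factor is at least $1/2$. The Berry-Esseen theorem and the mean value theorem give $|S_mI_y(x)-\Phi(r)|\le C(mx)^{-1/2}$. Hence, for $x\ne y$,
$$|D(x,y)+D(y,x)|\le\min\big\{C(m\min(x,y))^{-1/2},\,2G(x,y)^4\big\}.$$
Bound this minimum by the geometric mean with weights $3/5$ and $2/5$ when $m\min(x,y)\ge1$, and by its second entry otherwise. Since $e^{-ax}$ is a Lipschitz function of $\sqrt x$, we get
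$$|e^{-ax}D(x,y)+e^{-ay}D(y,x)|\le C(\theta(x)+\theta(y)+h)\,G(x,y).\tag{6}$$

*The term $\Lambda$.* This term is the centered average of $-2\ell(X_i)$, where
$$\ell(y)=\int b\,D(\cdot,y)\,w+\int_{x\ge y}\int D(x,z)e^{-ax}\,dF(z)\,dF(x).$$
The first integral is at most $\|p\|\,p(y)$ in absolute value. In the second, the part $z<y$ is at most $p(y)^2$, because $G(x,z)\le G(x,y)G(y,z)$ there. By symmetrization and (6), the part $z\ge y$ is at most $C\int_y^\infty(\theta+h)p\,dF$. The inequalities of Minkowski and Cauchy-Schwarz now give
$$(\mathbb E\Lambda^2)^{1/2}\le Cn^{-1/2}\|p\|_2\big(\|p\|+\|\theta\sqrt F\|_2+h\big).\tag{7}$$

*The term $Q$.* Write $Q^u$ for $Q$ with the weight $w$ replaced by $u$. It is linear in $u$, and its kernel satisfies $|k(y,z)|\le\mathcal Gu(y)+\mathcal Gu(z)$. The representation (5) yields
$$\mathbb E|Q^u|\le C\|\mathcal Gu\|_2/n.\tag{8}$$

(a) Let $\|u\|_*=(\int x|u|^3dx)^{1/3}$. The substitution $x=s^2$ turns $\mathcal Gu$ into a Gaussian convolution of $2s|u(s^2)|$, whose $L^3(ds)$-norm is $4^{1/3}\|u\|_*$. Since $\|f\|_*<\infty$, the inequalities of Young and Hölder give
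$$\|\mathcal Gu\|_2\le Ch\|u\|_*,\quad\|p\|\le Ch^{2/3},\quad F(x)\le Cx^{1/3},\quad\int\sqrt x\,|u|f\le C\|u\|_*.\tag{9}$$
In particular, $C_2<\infty$. Also $\theta^2F\le Ch^{6/5}F^{-4/5}$, so $\|\theta\sqrt F\|_2\le Ch^{3/5}$. As $h=O(1/n)$, (7) shows that $\Lambda=O_P(n^{-1/2}h^{8/5})=o_P(h/n)$.

Let $u$ be smooth with compact support in $(0,\infty)$, and let $U(x)=\int_0^xu$. The function $\int D(x,y)u(y)\,dy=S_mU(x)-U(x)$ is bounded by $Cxh^2$ and by $\mathcal Gu\le Ch$. Its $L^2(F)$-norm is therefore $o(h)$. By (9),
$$\|b\|_2\le o(h)+Ch\|f-u\|_*,$$
with $C$ independent of $u$. Such functions $u$ are dense for $\|\cdot\|_*$, so $\beta=o(h^2)=o(h/n)$.

Finally, approximate $w$ in $\|\cdot\|_*$ by such a function $u\ge0$. Lemma 2(a) applies to $Q^u$, while (8) and (9) bound the contribution of $w-u$ and the change in the limit. This gives $nQ/h\to C_2$ in probability and proves (a).

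(b) The case $\alpha>1/3$ follows from (a). Let $\alpha<1/3$ and $q=m^{-\alpha}=n^{-2\alpha}$. Since $f(x)\le\alpha x^{\alpha-1}$, scaling gives $p(y)\le Cq(1+my)^{\alpha-1/2}$. Direct integration shows that
$$\|p\|\le Cq,\qquad\|p\|_2^2\le Cq^3,\qquad\|\theta\sqrt F\|_2^2\le C(q^2+m^{-3/5}\log m).$$
By (7) and (8), $Q+\Lambda=O_P(n^{-1}q^{3/2}+n^{-1/2}q^{5/2})=o_P(q^3)$.

On the other hand, $S_mF(x)\le\mathbb E(Y/m)^\alpha\le qmx$, while $F(x)\ge q(mx)^\alpha/2$ for $x\le1$. For a small fixed $\delta>0$, we thus have $|b|\ge F/2$ on $(0,\delta/m)$. Hence $\beta\ge q^3/C$, and (2) shows that $\mathbb P(\Delta_{m,n}>0)\to0$. ∎

**Proof of Theorem 4.** After the quantile transformation of $F^{(1)}$, the sample space is $(0,1)$ and the two densities are $f_1=1$ and $f_2(x)=\frac12+x$. The weights are $w_j=\omega f_j$, where $0<\omega\le1$.

Put $D(x,y)=K(x,y)-I_y(x)$. Positivity implies $|D|\le1$ and $(y-x)D(x,y)\ge0$. Let $\Psi(x)=(x(1-x))^{2/3}$, so that $\Psi'\in L^2$ and $1/\Psi\in L^1$. We measure the amount of smoothing by
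$$v=\iint|D(x,y)|\,|x-y|\,\Psi(x)\omega(x)\,dy\,dx.$$
The function $\gamma(x)=\int|D(x,y)|\,dy$ satisfies $\gamma(x)^2\le4\int|D(x,y)||x-y|\,dy$, because $|D|\le1$. The Cauchy-Schwarz inequality gives
$$\int\gamma\omega\le C\sqrt v.\tag{10}$$

*Choice of the distribution.* The biases $b_j(x)=\int D(x,y)f_j(y)\,dy$ satisfy $\int D(x,y)(y-x)\,dy=b_2(x)-f_2(x)b_1(x)$. With $\Psi_1=-f_2\Psi$ and $\Psi_2=\Psi/f_2$, this yields
$$v=\int b_1\Psi_1w_1+\int b_2\Psi_2w_2.$$
For each $n$, choose $j$ such that the $j$th integral is at least $v/2$. We work under this distribution and use (2).

*The term $Q$.* Put $d=\hat e-e_n=n^{-1}\sum_i(D(\cdot,X_i)-b)$, so that $Q=-\int(2e_nd+d^2)w$. Both $\int d^2w$ and the diagonal part of the double sum $\int e_nd\,w$ have absolute mean at most $Cn^{-1}\int\gamma\omega$.

The off-diagonal part is degenerate. Moreover,
$$0\le\operatorname{Cov}(I_{X_1}(x),I_{X_1}(x'))\le C\min\{\Psi(x),\Psi(x')\}.$$
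The second moment of the off-diagonal part is therefore at most
$$\frac C{n^2}\iiint|D(x,y)D(x',y)|\min\{\Psi(x),\Psi(x')\}\,\omega(x)\omega(x')\,dx'\,dx\,dy\le\frac{Cv}{n^2}.$$
For the last step, restrict by symmetry to $|x'-y|\le|x-y|$ and integrate over $x'$. With $\rho=\sqrt v/n$, we conclude from (10) that $\mathbb E|Q|\le C\rho$.

*The term $\Lambda$.* We have $\Lambda=n^{-1}\sum_i\lambda(X_i)$, where
$$\lambda(y)=-2\int b(x)\big(K(x,y)-\mathbb EK(x,X_1)\big)w(x)\,dx.$$
By (10), $\|\lambda\|\le C\sqrt v$. Let $\sigma^2=\mathbb E\lambda(X_1)^2$.

The function $\phi=\Psi_j'/f_j$ is square integrable and centered, and $\mathbb E[\phi(X_1)I_{X_1}(x)]=\Psi_j(x)$. Consequently,
$$\mathbb E[\lambda(X_1)\phi(X_1)]=-2\int b\,(\Psi_j+b_\phi)\,w,\qquad b_\phi(x)=\mathbb E[\phi(X_1)D(x,X_1)].$$
Since $b_\phi^2\le C\gamma$, the choice of $j$ and (10) give
$$v\le C\sigma+C\beta^{1/2}v^{1/4}.\tag{11}$$

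*Conclusion.* Suppose that $\mathbb P(\Delta>t_nn^{-3/2})\ge\frac12+\delta$ along a subsequence, for some $\delta>0$. Then $v>0$ for large $n$, since $v=0$ implies $\Delta=0$ almost surely.

We claim that $\sigma/\sqrt n=O(\rho)$. Otherwise, $\rho\sqrt n/\sigma\to0$ along a further subsequence. Then $\|\lambda\|/(\sigma\sqrt n)\to0$, and Lindeberg's theorem shows that $\sqrt n(Q+\Lambda)/\sigma$ is asymptotically standard normal. As $\beta\ge0$, this gives $\limsup\mathbb P(\Delta>0)\le\frac12$, a contradiction.

Hence $Q+\Lambda=O_P(\rho)$, and our supposition forces $\beta+t_nn^{-3/2}=O(\rho)$. Inserting the bounds on $\sigma$ and $\beta$ into (11) gives $v=O(\sqrt{v/n})$. Thus $v=O(1/n)$ and $\rho=O(n^{-3/2})$, which contradicts $t_n\to\infty$. ∎

**Proof of Theorem 5.** We first apply (2) to $\hat F=R_mF_n$. Lemma 2(a) gives $n^{4/3}Q\to\kappa C_2/\sqrt c$ in probability. The bias satisfies $|mb(x)|\le Lx$ and $mb(x)\to0$, so $\beta=o(n^{-4/3})$.

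To bound $\Lambda$, let $H(x)=\int_0^xF$. The identity $\int_0^xV_{j,m}=m^{-1}\sum_{k>j}V_{k,m}(x)$ and the trapezoidal rule give
$$\int_0^xS_mF=\sum_kV_{k,m}(x)\,\frac1m\sum_{j<k}F(j/m)=S_mH(x)-\frac{S_mF(x)}{2m}+O\Big(\frac x{m^2}\Big).$$
Since $H'''=f'$ is bounded, Taylor's theorem yields
$$\int_0^x(S_mF-F)=\frac{xf(x)-F(x)}{2m}+O\big((1+x)^{3/2}m^{-3/2}\big).$$
The first term cancels in $R_m$. Integration by parts then shows that $\sup_y|\int_y^\infty bw|\le Cm^{-3/2}$. As $R_mI_y$ is a combination of two distribution functions with coefficients $2$ and $-1$, also $|\int b\,R_mI_y\,w|\le Cm^{-3/2}$. Hence $\Lambda=O_P(n^{-3/2})$, and
$$n^{4/3}\Delta[\hat F]\to\kappa C_2/\sqrt c\quad\text{in probability.}\tag{12}$$

It remains to bound the cost of passing from $\hat F$ to $\hat F^R_{m,n}$. The region $x>\log^2n$ contributes less than any power of $1/n$, and truncation at $1$ can only reduce the error. We therefore consider $M(x)=\max_{y\le x}\hat F(y)$ for $x\le\log^2n$.

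Let $P$ and $P_n$ be the true and the empirical measure. Bernstein's inequality and a union bound over the quantiles of order $i/n$ show that, with probability tending to one,
$$|P_n(J)-P(J)|\le C\sqrt{P(J)\log n/n}+C\log n/n\quad\text{for all intervals }J.$$
Apply this to the interval between $x$ and $k/m$, and average with the weights $V_{k,m}(x)$. Doing the same for $2m$ and using $|b|\le Lx/m$, we get
$$|\hat F(x)-F_n(x)|\le r_n:=Cn^{-2/3}\log^2n.$$
Since $F_n$ is nondecreasing, it follows that $0\le M-\hat F\le2r_n$.

Next, $(S_mF_n)'(x)=\sum_kV_{k,m}(x)\,mP_n\big((k/m,(k+1)/m]\big)$. The bound for intervals and Jensen's inequality give
$$|(S_me_n)'|\le C\sqrt{(S_mF)'\,m\log n/n}+Cm\log n/n.$$
Also $|(S_mF)'-f|\le L(\sqrt{x/m}+1/m)$. Combining these bounds for $m$ and $2m$ yields
$$\hat F'(x)\ge f(x)/2-Cn^{-1/3}\log n.$$

Suppose that $f(x)\ge n^{-1/4}$. For large $n$, we then have $\hat F'\ge n^{-1/4}/5$ on $[x-n^{-1/4}/(2L),x]\cap[0,\infty)$. Either this interval contains $0$, or $\hat F$ rises on it by more than $2r_n$. In both cases, $M(x)=\hat F(x)$.

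The remaining points $x\le\log^2n$ have total $w$-weight at most $n^{-1/4}\log^2n$. At these points, $|\hat F-F|\le\|e_n\|+r_n=O_P(n^{-1/2})$. The ISE therefore increases by at most
$$O_P\big(r_nn^{-1/2}n^{-1/4}\log^2n\big)=O_P(n^{-17/12}\log^4n)=o_P(n^{-4/3}).$$
Together with (12), this proves the theorem. ∎

**Proof of Theorem 6.** Condition on the order statistics with odd index. Let $p_j$ be the $F$-mass of the $j$th block, and put $a_j=e_n(X_{(2j-1)})$. Map the block affinely onto $[0,1]$. Let $\eta_j$ be the image of $X_{(2j)}$, and let $G_j$ be the distribution function of the image of $F$ conditioned on the block. The $\eta_j$ are conditionally independent with distribution functions $G_j$.

Put $\epsilon_j=\sup_{0\le s\le1}|G_j(s)-s|$. If $x$ is a Lebesgue point of $f$ with $f(x)>0$, the block containing $x$ shrinks to $x$ almost surely, and its $\epsilon_j$ tends to zero. Dominated convergence gives $\sum_jp_j\epsilon_j\to0$ in probability. Each $p_j$ has the Beta$(2,n-1)$ distribution, so $\sum_jn^2p_j^3=O_P(1)$. With the Cauchy-Schwarz inequality, we obtain in probability
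$$\sum_jp_j\to1,\qquad\sum_jp_j(1+np_j)\epsilon_j\to0,\qquad\sum_jp_j^2(1+np_j)^2\to0.\tag{13}$$

Let $d(s,\eta)=s-\eta+\frac12-I_\eta(s)$. On the $j$th block,
$$\tilde F_n-F_n=d(s,\eta_j)/n,\qquad e_n=a_j+I_{\eta_j}(s)/n-p_jG_j(s).$$
Writing $d_j=d(\cdot,\eta_j)$, we get
$$n^2\Delta[\tilde F_n]=-2\sum_jnp_ja_j\int d_j\,dG_j-\sum_jp_j\int\big(2d_jI_{\eta_j}+d_j^2-2np_jd_jG_j\big)\,dG_j.$$
The function $d$ is antisymmetric off the diagonal and has Lebesgue integral zero in each variable. It also has uniformly bounded variation in each variable.

It follows that $\int d_j\,dG_j$ is conditionally centered and bounded by $C\epsilon_j$. The first sum thus has conditional mean zero and conditional variance at most $Cn\|e_n\|^2\sum_jnp_j^2\epsilon_j^2$, which is $o_P(1)$ by (13).

The conditional variance of the second sum is also $o_P(1)$ by (13). In the conditional mean of its $j$th integral, replacing $G_j$ by the uniform distribution causes an error $O((1+np_j)\epsilon_j)$. For independent uniform $s$ and $\eta$,
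$$\mathbb E[d\,I_\eta(s)]=-\tfrac1{12},\qquad\mathbb Ed^2=\tfrac1{12},\qquad\mathbb E[s\,d]=0.$$
By (13), $n^2\Delta[\tilde F_n]\to\frac2{12}-\frac1{12}=\frac1{12}$ in probability. ∎
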